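# The Price of a Model Without Spurious Equilibria in Two-Objective Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a multi-objective Markov game with $S$ states, $A$ joint actions and horizon $H$. Lin, Tan, He and Wang showed that $\tilde O(H^4S^2A/\epsilon^2)$ episodes of preference-free exploration yield a *sound* model: for every preference profile, every Nash equilibrium of the scalarized model is an $\epsilon$-Nash equilibrium of the true scalarized game. Single-agent results suggest that one factor of $S$ should disappear when there are few objectives. We show that it does not. With two objectives and known rewards, every learner that outputs a sound model needs $\Omega(H^3S^2A/\epsilon^2)$ episodes. This holds for two players when $\epsilon\le H/S$, and for six players when $\epsilon/H$ is below a small constant, provided $H\gtrsim\log S$ and $S\gtrsim\log(HSA)$. In the same games, an exact equilibrium for every preference profile can be named without any samples. The obstruction is topological. The equilibria of any model contain a connected set spanning the preferences, and in our games such a set must pass through exponentially many policies, which together reveal the transition kernel. An upper bound of $\tilde O(H^3S^2A/\epsilon^2)$ shows that the rate is tight up to logarithmic factors in these regimes.

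## 1 Introduction

When interacting agents each balance several objectives, the weights on those objectives are often chosen after the data have been collected. It is then natural to learn a model of the game once and hand it to users, who choose their own weights and their own equilibrium solver. The learner does not control which equilibrium a user finds, so the model should have no spurious ones.

Lin et al. [14] give such a guarantee for Multi-Objective Markov Games (MOMGs). After $\tilde O(H^4S^2A/\epsilon^2)$ episodes, all Nash equilibria of all scalarizations of their model are $\epsilon$-equilibria of the corresponding true games. We call a model with this property *sound*. They give no lower bound.

There is good reason to expect an improvement. For a single agent, a quadratic dependence on $S$ is the cost of serving exponentially many reward functions, whereas two objectives produce only a segment of reward functions. The learner also need not report the empirical model. It may distort rewards and transitions so as to remove any equilibria that it has not verified.

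We show that no distortion removes the factor $S^2$. Our contributions are as follows.

**A lower bound with two objectives.** A sound model requires $\Omega(H^3SA\min\{S,H/\epsilon\}/\epsilon^2)$ episodes with two players, and $\Omega(H^3S^2A/\epsilon^2)$ episodes with six. Both bounds assume that $\epsilon/H$ is below a small constant, together with logarithmic size conditions (Theorem 3.2). They persist when the model is tested only on a preference interval of length $O(\epsilon/H)$. If the model must tolerate approximate solvers, constantly many preference profiles, announced in advance, already force the same cost.

**A separation between models and answers.** In our hard games, one of two fixed policies is an exact equilibrium for each preference profile. Answering all equilibrium queries is therefore free. A lookup table can jump from one policy to the other, but the equilibria of a model must connect them. We build the games so that every such connection displays all binary words of length $n$, where $n$ is proportional to $S$ in the tight regimes. Each word poses a different question about the unknown transitions.

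**Upper bounds.** For any numbers of players and objectives, $\tilde O(H^3S^2A/\epsilon^2)$ episodes suffice (Theorem 4.1). Up to logarithms, the worst-case guarantee of [14] can thus be improved by a factor of $H$ and no further. For one player with known rewards and a generative model, the cost of a sound model is nearly linear in $S$ (Proposition 4.2). The quadratic cost therefore comes from strategic interaction.

**Related work.** Lower bounds quadratic in $S$ are known for reward-free exploration. Jin et al. [11] proved $\Omega(H^2S^2A/\epsilon^2)$, and Ridel and Cohen [17] obtained the tight $\Omega(H^3S^2A/\epsilon^2)$ for time-dependent transitions. These results require the learner to serve all rewards. For a list of $M$ rewards, the second factor of $S$ becomes $\min\{S,\log M\}$ [2]. Wang [19] obtains the same factor for all linear preferences over $M$ objectives in discounted MDPs, improving on the factor $\min\{S,M\}$ in the episodic upper bound of Wu et al. [20]. None of these lower bounds is quadratic in $S$ when $M=2$. For general-sum games, Liu et al. [15] prove an upper bound of the same order as [14] for finitely many rewards.

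The closest precedent for our method is the work of Goldberg, Papadimitriou and Savani [9]. They combine Browder's theorem [1] with exponentially long equilibrium paths to prove that homotopy methods are PSPACE-hard. We use such paths to obtain a statistical lower bound that holds for every learner.

Several of our components also have precedents. Simulating circuits by games goes back to [4], and was carried out in stochastic games in [5, 12]. Our comparator tree iterates a form of the purification gate of [6]. Our latch is the C-element of asynchronous circuit design, and the nesting of latches was suggested by the mountain climbing problem [10]. The waiting state comes from [7], and selecting states or actions through short codes appears in [19, 20]. Our upper bound adapts the inverse-count bonuses and trajectory-divergence viewpoint of Ménard et al. [16]; its rate is the known single-agent reward-free rate.

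## 2 Background and Preliminaries

### 2.1 Multi-Objective Markov Games

We use the setting of [14]. An MOMG $\mathcal G$ has $N$ players, $S$ states, horizon $H$ and a fixed initial state $s_1$. Player $k$ has $A_k$ actions, and $A=\prod_kA_k$. The transitions $P_h(\cdot\mid s,a)$ and the reward vectors $\mathbf r_{k,h}(s,a)\in[0,1]^M$ may depend on the step $h$. Let $\Pi$ be the set of products of time-dependent randomized Markov policies. It is a product of simplices.

Write $\mathbf V_k^\pi$ for the expected total reward vector of player $k$ from $s_1$, and let
$$\mathbf d_k(\pi_k';\pi)=\mathbf V_k^{(\pi_k',\pi_{-k})}-\mathbf V_k^\pi .$$
A preference profile $\Lambda=(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_N)\in(\Delta_M)^N$ defines the scalarized game $\mathcal G_\Lambda$, with rewards $\boldsymbol\lambda_k^\top\mathbf r_{k,h}$. Put
$$\operatorname{NashGap}_{\mathcal G_\Lambda}(\pi)=\max_{k,\pi_k'}\boldsymbol\lambda_k^\top\mathbf d_k(\pi_k';\pi),\qquad
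\operatorname{WPNG}(\pi)=\max_{k,\pi_k'}\min_{i\in[M]}d_{k,i}(\pi_k';\pi).$$
The policy $\pi$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of $\mathcal G_\Lambda$ if the first quantity is at most $\epsilon$. It is an $\epsilon$-weak Pareto-Nash equilibrium ($\epsilon$-WPNE) of $\mathcal G$ if the second is. We use the following identity from [14, Section 3.2]:
$$\operatorname{WPNG}(\pi)=\min_{\Lambda\in(\Delta_M)^N}\operatorname{NashGap}_{\mathcal G_\Lambda}(\pi).\tag{1}$$

### 2.2 Learners and Models

A learner plays at most $T$ episodes. It chooses joint actions adaptively and observes all states and reward vectors. Observed rewards lie in $[0,1]^M$ and may be random. Given $(h,s,a)$, an observation is independent of the past. With a *generative model*, the learner instead makes at most $T$ calls, each returning one observation at a triple $(h,s,a)$ of its choice.

The learner outputs a *model*. This is any MOMG $\hat{\mathcal G}$ with the same players, states, actions, horizon, initial state and number of objectives as $\mathcal G$. Its rewards and transitions need not resemble those of $\mathcal G$. Logarithms are natural unless a base is shown.

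## 3 Sound Models and Their Sample Complexity

### 3.1 Soundness and Weak Soundness

For $M=2$ and $\lambda\in[0,1]$, let $\Lambda(\lambda)$ be the profile in which every player has weights $(\lambda,1-\lambda)$.

**Definition 3.1 (Soundness).** A model $\hat{\mathcal G}$ is *$\epsilon$-sound* for $\mathcal G$ if, for every $\Lambda$, every NE of $\hat{\mathcal G}_\Lambda$ is an $\epsilon$-NE of $\mathcal G_\Lambda$.

For $M=2$, the model is *weakly $\epsilon$-sound* on a closed interval $I\subseteq[0,1]$ if:

- (W1) for each $\lambda\in I$, every NE of $\hat{\mathcal G}_{\Lambda(\lambda)}$ is an $\epsilon$-WPNE of $\mathcal G$;
- (W2) for each endpoint $\lambda$ of $I$, every NE of $\hat{\mathcal G}_{\Lambda(\lambda)}$ is an $\epsilon$-NE of $\mathcal G_{\Lambda(\lambda)}$.

By (1), soundness implies weak soundness. Condition (W1) is the WPNE guarantee of [14], restricted to a segment. On its own, it permits a model that ignores preferences and always produces the same WPNE. Condition (W2) asks the model to respect two preference profiles.

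### 3.2 The Lower Bound

**Theorem 3.2 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $N\in\{2,6\}$. Give players 1 and 2 any numbers $A_1,A_2\ge2$ of actions, and give each other player two actions. Set*
$$D=\begin{cases}\min\{S,H/\epsilon\},&N=2,\\ S,&N=6.\end{cases}$$
*Assume $0<\epsilon\le cH$, $H\ge C\log S$ and $D\ge C\log(HSA)$. Then there are a finite family $\{\mathcal G_\theta\}$ of two-objective MOMGs, all with the same deterministic rewards, and an interval $I\subset(0,1)$ of length at most $C\epsilon/H$, such that:*

1. *There are two deterministic policies $\pi^0,\pi^1$ such that, for every $\Lambda$, one of them is an exact NE of $(\mathcal G_\theta)_\Lambda$ for all $\theta$.*
2. *Suppose that, for every $\theta$, a learner outputs with probability at least $1/2$ a model that is weakly $\epsilon$-sound for $\mathcal G_\theta$ on $I$. Then*
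$$T\ge c\,\frac{H^3SAD}{\epsilon^2}.$$
*The same bound holds for the number of calls to a generative model.*

*Proof sketch (Appendix A).* The preference controls one bit of a circuit that is embedded in the game. A tree of comparators turns this bit into $2n$ signals that must rise in order, where $n=\Theta(D)$. These signals drive $n$ latches with nested switching thresholds. A latch can leave the value 0 only when all latches nested inside it show 1, and it can leave 1 only when they all show 0. Hence a connected set of approximate WPNEs along which the first bit flips must display every word in $\{0,1\}^n$.

By Browder's theorem, the equilibria of any weakly sound model contain such a set. The displayed word acts as a reward function for an earlier part of the game. It steers the players to one of $\Theta(HSA)$ transition distributions and asks whether that distribution is tilted towards a given codeword. The equilibrium must answer correctly. The model therefore determines $\Theta(HSAn)$ unknown bits, while an episode supplies $O(\epsilon^2/H^2)$ nats.

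With two players, chance inspects a random gate of the circuit, which requires $\epsilon\lesssim H/n$. Four additional players remove this restriction by searching for a violated gate. ∎

The lower bound for sound models extends to more objectives by duplicating one, and to more players by adding players with a single action.

### 3.3 Finitely Many Preferences

An unsound model might fail at a single preference value. The continuum of preferences is not essential, however, once the solver may be approximate.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\kappa\in(0,1]$. There is a fixed set of $O(1/\kappa)$ preference profiles such that part 2 still holds when weak soundness is replaced by the following requirement: for each $\Lambda$ in this set, every $\kappa\epsilon$-NE of $\hat{\mathcal G}_\Lambda$ is an $\epsilon$-NE of $(\mathcal G_\theta)_\Lambda$.*

*Proof.* Take a grid in $I$ that contains both endpoints and has spacing at most $\kappa\epsilon/(2H)$. It needs $O(1/\kappa)$ points. The Nash gap of a policy in $\hat{\mathcal G}_{\Lambda(\lambda)}$ is $2H$-Lipschitz in $\lambda$. Thus every NE of the model at a point of $I$ is a $\kappa\epsilon$-NE at a grid point. The requirement and (1) give (W1), and (W2) is immediate. ∎

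## 4 Algorithms for Sound Models

### 4.1 A Matching Upper Bound

Let $L=\log(16NMSAH(T+1)/\delta)$. Let $N_h^t$, $\hat P_h^t$ and $\hat{\mathbf r}_{k,h}^t$ be the visit counts and empirical means after $t$ episodes. Unvisited triples receive uniform transitions and zero rewards.

**Algorithm 1.** In each episode $t=1,\dots,T$:

1. Set $\phi_h^t(s,a)=\min\{1,8SL/N_h^{t-1}(s,a)\}$, with value 1 at unvisited triples.
2. With $W_{H+1}=0$, compute
$$W_h(s)=\max_a\Big\{\phi_h^t(s,a)+\big(1-\phi_h^t(s,a)\big)\,\hat P_h^{t-1}W_{h+1}(s,a)\Big\}.$$
3. Play the deterministic joint policy $\pi^t$ that attains these maxima.

Output the empirical model after $T$ episodes.

**Theorem 4.1.** *Let $N$ and $M$ be arbitrary, let $\delta\in(0,1)$, and let $T\ge2\cdot10^5H^3S^2AL^2/\epsilon^2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|\hat{\mathbf V}_k^\pi-\mathbf V_k^\pi\|_\infty\le\epsilon/4$ for all $k$ and all $\pi\in\Pi$. On this event, every $(\epsilon/2)$-NE of every $\hat{\mathcal G}_\Lambda$ is an $\epsilon$-NE of $\mathcal G_\Lambda$. In particular, the model is $\epsilon$-sound.*

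*Proof sketch (Appendix B.1).* Kill the trajectory at each step with probability $\phi_h^t$. The divergence between the empirical and true killed processes is at most a quarter of the empirical killing probability. Hence the two killing probabilities are comparable, and their square roots control all value errors. The algorithm maximizes the empirical killing probability, so counting visits bounds it for every policy. ∎

### 4.2 One Player

**Proposition 4.2.** *For $N=1$, $\epsilon\le H$ and known rewards, an $\epsilon$-sound model can be learned with probability at least $1-\delta$ from $\tilde O(H^7MSA/\epsilon^2)$ calls to a generative model.*

The proof, in Appendix B.2, is a standard covering argument, and we have not optimized the power of $H$. To compare with Theorem 3.2, take $M=2$, $H=\Theta(\log S)$ and $\epsilon=H/S$. One player then needs $\tilde O(SA/\epsilon^2)$ calls, while two players need $\Omega(S^2A/\epsilon^2)$.

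## 5 Conclusion

Under the size conditions of Theorem 3.2, a sound model of a two-objective Markov game costs $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes. This holds for two players when $\epsilon\le H/S$, and for six players when $\epsilon\le cH$. It is the same cost as single-agent exploration for all reward functions.

The result has three limitations. First, it concerns all equilibria of the learned model, and says nothing against learners that return one policy per query. Second, for two to five players and $\epsilon>H/S$, our bounds differ by a factor of about $S\epsilon/H$. Third, the constants are far from practical.

## References

[1] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae* 4, 1960.

[2] Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

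[4] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39, 2009.

[5] C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

[6] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

[7] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

[8] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 1952.

[9] P. W. Goldberg, C. H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. arXiv:1006.5352.

[10] J. E. Goodman, J. Pach and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly* 96, 1989.

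[11] C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

[12] Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186.

[13] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[14] Z. Lin, Q. Tan, S. He and Y. Wang. Game-theoretic understandings of multi-agent systems with multiple objectives. arXiv:2509.23026.

[15] Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.

[16] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

[17] O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.

[18] E. Solan and O. N. Solan. Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428.

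[19] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[20] J. Wu, V. Braverman and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

## Appendix A. Proofs for Section 3

Section A.1 finds a connected set of equilibria in any model. Section A.2 defines the circuit, and Section A.3 embeds it in the hard games. Section A.4 shows that approximate WPNEs obey the circuit. Section A.5 shows that they answer the question posed by the displayed word. Section A.6 proves Theorem 3.2.

**One-step gains.** Fix a policy $\pi$ and a scalarization. The *one-step gain* of a new decision rule at $(h,s)$ is the resulting change in the deviator's value at $(h,s)$, when all later play follows $\pi$. We use three standard consequences of the Bellman equations.

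- A change at a single pair $(h,s)$ gains its one-step gain times the probability of reaching that pair.
- Suppose a player changes several decision rules, each with nonnegative one-step gain. Then none of that player's values decreases, and its value at each changed pair rises by at least the one-step gain there.
- If no player has a positive one-step gain at any pair that some policy can reach, then $\pi$ is an NE.

### A.1 A Connected Set of Equilibria

We use Browder's theorem [1; see also 18, Theorem 1.1 and Section 3]:

> Let $X$ be a nonempty compact convex subset of a Euclidean space, let $I$ be a compact interval, and let $F:I\times X\to X$ be continuous. Then $\{(\lambda,x):F(\lambda,x)=x\}$ has a connected component that projects onto $I$.

**Lemma A.1.** *For every two-objective MOMG $\hat{\mathcal G}$ and every closed interval $I\subseteq[0,1]$, there is a connected set $Z\subseteq I\times\Pi$ that projects onto $I$, such that $\pi$ is an NE of $\hat{\mathcal G}_{\Lambda(\lambda)}$ whenever $(\lambda,\pi)\in Z$.*

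*Proof.* Let $g_{k,h}(s,a_k)$ be the positive part of the one-step gain of action $a_k$ at $(h,s)$, under $\pi$ in $\hat{\mathcal G}_{\Lambda(\lambda)}$. It is continuous in $(\lambda,\pi)$. Define Nash's map [13] by
$$F(\lambda,\pi)_{k,h}(a_k\mid s)=\frac{\pi_{k,h}(a_k\mid s)+g_{k,h}(s,a_k)}{1+\sum_{a_k'}g_{k,h}(s,a_k')}.$$
At each $(k,h,s)$, some action in the support of $\pi_{k,h}(\cdot\mid s)$ has $g=0$. At a fixed point, the equation for this action forces the denominator to equal 1. Hence no one-step gain is positive, and $\pi$ is an NE. Now apply Browder's theorem. ∎

### A.2 A Circuit That Displays Every Word

Let $n$ be a power of two and let $d=\log_2(2n)$. The circuit has two kinds of variables. Each variable $v$ other than the root has a list of inputs and a threshold $\tau_v$.

- **Tree variables** are the binary strings $\sigma$ of length at most $d$. The empty string is the *root*. The children $\sigma0$ and $\sigma1$ have the single input $\sigma$, with thresholds $1/3$ and $2/3$ respectively. The leaves, in lexicographic order, are $\ell_1,\dots,\ell_{2n}$.
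- **Latch $j$**, for $j\in[n]$, consists of two variables $y_j,y_j'$, both with threshold $1/2$. The inputs of $y_j$ are $\ell_j$, $\ell_{2n+1-j}$ and $y_j'$. The only input of $y_j'$ is $y_j$.

An *assignment* $x$ gives each variable a value $x_v\in[0,1]$. A variable is *low* if $x_v\le0.01$ and *high* if $x_v\ge0.99$. Let $\bar x_v$ be the average value of the inputs of $v$, and call $\mu_v=\bar x_v-\tau_v$ its *margin*. The assignment is *valid* if every non-root variable satisfies
$$\mu_v\ge0.1\ \Rightarrow\ v\text{ is high},\qquad \mu_v\le-0.1\ \Rightarrow\ v\text{ is low}.$$
A latch *shows* 0 if both its variables are low, and it shows 1 if both are high. The assignment *displays* $z\in\{0,1\}^n$ if latch $j$ shows $z_j$ for every $j$.

**Lemma A.2.** *Let $X$ be a connected set of valid assignments. Suppose the root is low in one of them and high in another. Then every $z\in\{0,1\}^n$ is displayed by some member of $X$.*

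*Proof.* Every valid assignment has the following three properties.

(a) All descendants of a high tree variable are high, and all descendants of a low one are low.

(b) If $i<i'$, then $\ell_i$ is high or $\ell_{i'}$ is low. To see this, let $\sigma$ be their last common ancestor. If $x_\sigma\ge1/2$, then $\sigma0$ is high. If $x_\sigma\le1/2$, then $\sigma1$ is low. Now use (a).

(c) If both leaves of a latch are high, the latch shows 1, because the input average of $y_j$ is at least $0.66$. Similarly, if both leaves are low, it shows 0.

Suppose that no member of $X$ displays $z$. For $x\in X$, let $j(x)$ be the smallest $j$ such that latch $j$ does not show $z_j$, and put $\chi(x)=z_{j(x)}$. By (a) and (c), $\chi=1$ when the root is low and $\chi=0$ when it is high. We show that $\chi$ is locally constant on $X$, which contradicts connectedness.

Fix $x\in X$ and let $j=j(x)$. Showing a given bit is a closed condition. So for $\tilde x\in X$ close enough to $x$, latch $j$ still fails to show $z_j$, and $\|\tilde x-x\|_\infty\le0.01$. Thus $i=j(\tilde x)$ satisfies $i\le j$. We must prove $z_i=z_j$, and we may assume $i<j$. Then latch $i$ shows $z_i$ at $x$ but not at $\tilde x$.

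Suppose $z_i=0$. If $\ell_{2n+1-i}$ were low at $x$, then this leaf, $y_i$ and $y_i'$ would all have values at most $0.02$ at $\tilde x$. Both variables of latch $i$ would have margins at most $1.04/3-1/2<-0.1$ there. The latch would then show 0 at $\tilde x$, which it does not.

So $\ell_{2n+1-i}$ is not low at $x$. By (b), all earlier leaves are high, including both leaves of latch $j$. By (c), latch $j$ shows 1 at $x$. Since it does not show $z_j$, we get $z_j=0$.

Suppose $z_i=1$. The symmetric argument shows that $\ell_i$ is not high at $x$. All later leaves are then low, so latch $j$ shows 0 and $z_j=1$. ∎

### A.3 The Hard Games

**Parameters.** Put
$$K=\lfloor H/2\rfloor,\qquad \zeta=\epsilon/K,\qquad \beta=10^{-5},\qquad \alpha=10^8\zeta,\qquad I=[\tfrac12-\alpha,\tfrac12+\alpha].$$
Let $n$ be the largest power of two not exceeding $10^{-11}D$, and let $m=n/8$. For suitable $c$ and $C$, the assumptions of Theorem 3.2 give
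$$\zeta\le10^{-15},\qquad m\ge8\log(HSA),\qquad\text{and, if }N=2,\quad \zeta\le10^{-10}/n.\tag{2}$$

**Actions.** Every action carries a bit. An action of player 1 is a pair consisting of a *label* in $[B]$, where $B=\lfloor A_1/2\rfloor$, and a bit. If $A_1$ is odd, the last action duplicates another. The actions of player 2 are the elements of $[A_2]$, and their bits are their parities.

When $N=6$, the other four players are *referees* $R_{k,b}$, with $k\in\{1,2\}$ and $b\in\{0,1\}$. Their actions are bits. A referee who plays 1 at a gate, as defined below, is said to *challenge*.

**Payoffs.** There is an absorbing sink for each array in $\{0,1\}^{N\times2}$. It pays that array at each of the last $K$ steps. All other rewards are zero. To *stop* with a payoff array in $[0,1]^{N\times2}$ means to move to a random sink with that mean. Unless stated otherwise, a player's payoff is the same in both objectives, and unspecified payoffs are zero.

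Every episode will stop before the sinks begin to pay. We divide all values by $K$. Values then lie in $[0,1]$, and in an $\epsilon$-NE no deviation gains more than $\zeta$.

**Gates.** Player 1 *owns* the variables $y_j$. Player 2 owns the variables $y_j'$ and the leaves. Ownership alternates from level to level up the tree. Thus the inputs of every variable belong to the other player.

Each tree variable has its own state, and each latch has one state that hosts both its variables. We call these states *gates*. Latch gates *fire* at step $h_0=\lfloor H/4\rfloor$, and the gate of $\sigma$ fires at step $h_0+1+d-|\sigma|$. At any other step a gate leads back to itself.

A policy $\pi$ defines an assignment $x(\pi)$, in which $x_v$ is the probability that the owner of $v$ plays bit 1 at the gate of $v$ at its firing step. The map $\pi\mapsto x(\pi)$ is continuous and does not depend on the transitions.

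Consider a variable $v$ whose gate is firing. Let $k$ be its owner and $b$ the bit that $k$ plays. We define three operations.

- **Announce $v$.** Stop. If $N=2$, pay $b$ to player $3-k$. If $N=6$, pay $b$ to $R_{3-k,0}$ and $1-b$ to $R_{3-k,1}$.
- **Consult for $v$.** Choose an input of $v$ uniformly at random. If the current gate hosts that input, announce it. Otherwise move to its gate, which fires at the next step.
- **Check $v$.** If $v$ is the root, stop and pay $k$ the vector $(b,1-b)$. For any other $v$, the rule depends on $N$.
  - If $N=2$, consult for $v$ when $b=1$. When $b=0$, stop and pay $\tau_v$ to $k$.
  - If $N=6$, consult for $v$ when $R_{k,b}$ challenges. Otherwise stop, and pay $1$ to $k$, $\tau_v$ to $R_{k,0}$ and $1-\tau_v$ to $R_{k,1}$.

When a gate fires, one of the following branches is drawn independently of the actions.

1. For each hosted variable, with probability $\beta$, check that variable.
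2. If $N=6$, then for each hosted non-root variable, with probability $\beta$, stop and pay a bonus. If $k$ owns the variable, the bonus is $\beta$ for each of $R_{k,0},R_{k,1}$ who does not challenge.
3. With the remaining probability, a tree gate announces its variable. A latch gate instead stops and pays each of players 1 and 2 the other's bit.

The check of the root is the only place where the two objectives differ.

**Codes and blocks.** Fix $\Gamma\subseteq\{0,1\}^m$ with pairwise Hamming distances at least $m/4$ and with $|\Gamma|\ge e^{m/8}\ge HSA$. The greedy construction [8] gives such a code, since a ball of radius $m/4$ has at most $2^me^{-m/8}$ points by Hoeffding's inequality.

Index $6m$ of the latches by triples $(i,j,b)\in[3]\times[m]\times\{0,1\}$. *Block $i$ stores $\gamma$* if each latch $(i,j,b)$ shows $\mathbf 1\{b=\gamma_j\}$. To *probe block $i$ with $\gamma'$* means to move to the gate of latch $(i,j,\gamma_j')$, with $j$ uniform in $[m]$.

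**The test section.** This section begins with a waiting state. Using her bit, player 1 decides at which of the first $\lfloor H/8\rfloor$ opportunities to leave it; she must leave at the last one. She then uses her bit to descend a complete binary tree with $J$ leaves, where $S/8<J\le S/4$.

A *site* is a pair consisting of a leaf of this tree and a possible arrival step. Player 1 can reach any chosen site with certainty. Let $U$ be the set of sites and let $E=U\times[B]\times[A_2]$, so that $|E|=\Omega(HSA)$. Fix injections $f:U\times[B]\to\Gamma$ and $g:[A_2]\to\Gamma$.

The unknown parameter is $\theta\in\Gamma^E$. Suppose that at site $u$ player 1 plays $(a,b)$ and player 2 plays $a'$, and let $e=(u,a,a')$. The transition is given by the following table, where $\bar\theta_e$ is the bitwise complement of $\theta_e$.

| Probability | Outcome |
|---|---|
| $29/32$ | Probe block 1 with $f(u,a)$. |
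| $1/32$ | Probe block 2 with $g(a')$. |
| $(1+b\alpha)/64$ | Probe block 3 with $\theta_e$. |
| $(1-b\alpha)/64$ | Probe block 3 with $\bar\theta_e$. |
| $1/32$ | Stop and pay $\frac{3\alpha}{8}(1-b)$ to player 1. |

When $b=0$, the third and fourth rows together select a uniform latch of block 3. Thus $\theta$ affects only transitions at sites where $b=1$.

**The initial state.** Regardless of the actions, $s_1$ leads to the waiting state with probability $1/2$, to the root gate with probability $1/4$, and to an *inspection* with probability $1/4$.

- If $N=2$, an inspection is a move to a uniformly random gate.
- If $N=6$, an inspection selects a uniformly random referee $R_{k,b}$. She descends her own balanced binary tree to choose a non-root variable $v$ of player $k$. With probability $1/2$, the game then moves to the gate of $v$. Otherwise it stops and pays her $\beta(1-\tau_v)$ if $b=0$, or $\beta\tau_v$ if $b=1$.

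This completes the definition of $\mathcal G_\theta$.

**Size and timing.** There are fewer than $5n$ gates, and at most $S/2+45n+2^{12}+2\le S$ states in all. We pad with unreachable states. All trees have depth $O(\log S)$. Since $H\ge C\log S$, the test section and the inspections reach their gates by step $h_0$. Every episode is in a sink by step $h_0+d+2\le H-K+1$, as required.

**Two properties of the gates.** The following hold for every policy and every preference profile.

(G1) A tree gate announces with probability at least $1-2\beta$. Hence consulting for a variable $v$ owned by $k$ has the following values.

- If $N=2$, it is worth $w$ to player $k$, where $|w-\bar x_v|\le2\beta$.
- If $N=6$, it is worth $w,w_0,w_1$ to $k,R_{k,0},R_{k,1}$ respectively, where
$$w\le2\beta,\qquad |w_0-\bar x_v|\le2\beta,\qquad |w_1-(1-\bar x_v)|\le2\beta .$$

These values do not depend on the bits that $k$, $R_{k,0}$ and $R_{k,1}$ play at the gate of $v$. Those bits affect these players' own payoffs only through the check of $v$ and its bonus branch. This is because announcing $v$ pays them nothing, and a latch pays player $k$ the other player's bit.

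(G2) A latch gate takes branch 3 with probability at least $1-4\beta$. If the latch shows a bit, its value to each of players 1 and 2 is within $0.02$ of that bit. So if a block stores $\gamma$, probing it with $\gamma'$ is worth $1-\operatorname{dist}(\gamma,\gamma')/m$ to each of them, up to an error of $0.02$.

### A.4 Approximate Equilibria Obey the Circuit

**Lemma A.3.** *If $\pi$ is an $\epsilon$-WPNE of $\mathcal G_\theta$, then $x(\pi)$ is valid.*

*Proof.* By (1), $\pi$ is an $\epsilon$-NE of some scalarization, which we fix.

*Two players.* Each gate is occupied at its firing step with probability at least $1/(20n)$. By (G1), the owner of a non-root variable $v$ gains $\beta(w-\tau_v)$ at its gate by playing bit 1 rather than bit 0, and $|w-\tau_v-\mu_v|\le2\beta$. If $v$ violates validity, the owner plays the worse bit with probability more than $0.01$. Correcting this gains at least
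$$\frac1{20n}\cdot0.01\cdot0.09\,\beta>\frac{10^{-10}}n\ge\zeta,$$
which is a contradiction.

*Six players.* Suppose that a variable $v^*$ of player $k$ has $\mu_{v^*}\ge0.1$ and $x_{v^*}<0.99$. The other kind of violation is handled in the same way, after exchanging the two referees of $k$ and replacing $(x_v,\tau_v,\mu_v)$ by $(1-x_v,1-\tau_v,-\mu_v)$.

Write $R_b=R_{k,b}$. For a non-root variable $v$ of player $k$, let $q_{b,v}$ be the probability that $R_b$ challenges at its gate. A check of $v$ leads to a consultation with probability
$$\rho_v=(1-x_v)q_{0,v}+x_vq_{1,v}.$$
The values of this gate are
$$\begin{aligned}
\text{for }k:&\quad\beta\,[1-\rho_v(1-w)]+r,\\
\text{for }R_0:&\quad\beta\,[\tau_v+\rho_v(w_0-\tau_v)]+\beta^2(1-q_{0,v})+r_0,\\
\text{for }R_1:&\quad\beta\,[1-\tau_v+\rho_v(w_1-1+\tau_v)]+\beta^2(1-q_{1,v})+r_1.
\end{aligned}\tag{3}$$
By (G1), the remainders $r,r_0,r_1$ do not depend on $x_v,q_{0,v},q_{1,v}$.

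We also have $0\le r_0,r_1\le2\beta^2$. Indeed, these two terms can be nonzero only when $v=y_j'$ and the check of $y_j$ moves to a leaf gate. That has probability at most $\beta$, and a leaf gate is worth at most $2\beta$ to the referees of player 2.

Write the value to $R_0$ of choosing $v$ in her inspection as $\frac\beta2(1+s_v)$. By (3) and (G1), for every policy,
$$\rho_v\mu_v-2\beta\le s_v\le\rho_v\mu_v+5\beta.\tag{4}$$
Let $p_v$ be the probability that she chooses $v$ under $\pi$, given that she inspects. Let $\mathcal V$ be the set of non-root variables of player $k$ with $\mu_v>2\beta$. By (4),
$$\sum_vp_vs_v\le7\beta+\sum_{v\in\mathcal V}p_v\rho_v .$$
We consider three deviations.

First, let $R_0$ always choose $v^*$ and always challenge at its gate. By (3), the challenge has one-step gain
$$\beta(1-q_{0,v^*})\big[(1-x_{v^*})(w_0-\tau_{v^*})-\beta\big]\ge0,$$
so she loses nothing outside her own inspection. After the deviation $\rho_{v^*}\ge0.01$, and (4) gives $s_{v^*}\ge10^{-3}-2\beta$. Her inspection occurs with probability $1/16$, and her total gain is at most $\zeta$. Therefore, under $\pi$,
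$$\sum_{v\in\mathcal V}p_v\rho_v\ge10^{-3}-9\beta-32\zeta/\beta>9\cdot10^{-4}.\tag{5}$$

Second, let $R_1$ stop challenging at all $v\in\mathcal V$. At these gates $w_1\le1-\tau_v$, so by (3) her one-step gain is at least $\beta^2q_{1,v}$. The inspection of $R_0$ moves directly to the gate of $v$ with probability $p_v/32$, and these events are disjoint. Hence
$$\sum_{v\in\mathcal V}p_vq_{1,v}\le32\zeta/\beta^2 .$$

Third, let player $k$ play bit 1 at all $v\in\mathcal V$ with $\rho_v>q_{1,v}$. The one-step gain is $\beta(1-w)(\rho_v-q_{1,v})\ge\frac\beta2(\rho_v-q_{1,v})$. In the same way,
$$\sum_{v\in\mathcal V}p_v(\rho_v-q_{1,v})_+\le64\zeta/\beta .$$

Adding the last two bounds and using (2) gives
$$\sum_{v\in\mathcal V}p_v\rho_v\le33\zeta/\beta^2\le3.3\cdot10^{-4},$$
which contradicts (5). ∎

**Lemma A.4.** *Let $\pi$ be an $\epsilon$-NE of $(\mathcal G_\theta)_{\Lambda(\lambda)}$. The root is high in $x(\pi)$ if $\lambda=\frac12+\alpha$, and low if $\lambda=\frac12-\alpha$.*

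*Proof.* At the root gate, the owner gains $\beta(2\lambda-1)=\pm2\alpha\beta$ by playing bit 1 rather than bit 0. This gate is reached with probability at least $1/4$. So the worse bit has probability at most $2\zeta/(\alpha\beta)=0.002$. ∎

### A.5 Approximate Equilibria Answer the Displayed Question

**Lemma A.5.** *Let $e=(u,a,a')\in E$ and $\gamma\in\Gamma$. Let $\pi$ be an $\epsilon$-WPNE of $\mathcal G_\theta$ under which blocks 1, 2 and 3 store $f(u,a)$, $g(a')$ and $\gamma$. Let $p_b$ be the probability that the episode reaches $u$ and player 1 plays $(a,b)$ there. Then $p_1>p_0$ if $\gamma=\theta_e$, and $p_1<p_0$ otherwise.*

The numbers $p_0$ and $p_1$ depend on $\pi$ but not on $\theta$, because they concern play before the only unknown transition.

*Proof.* By (1), fix a scalarization in which $\pi$ is an $\epsilon$-NE. We use (G2) throughout.

*Step 1: player 1 selects $(u,a)$.* Playing label $a$ at $u$ is worth at least $\frac{29}{32}\cdot0.98>0.88$ to her, with either bit. Any other pair of a site and a label is worth at most $\frac{29}{32}\cdot0.77+\frac3{32}<0.8$. She can always go from the waiting state to $u$ and play $a$ with the better bit. This gains at least $0.08\,(\frac12-p_0-p_1)$. Hence $p_0+p_1\ge1/4$.

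*Step 2: player 2 selects $a'$.* At $u$, the probe of block 2 is worth at least $0.98$ to him if he plays $a'$, and at most $0.77$ otherwise. His action changes the conditional value of the move to block 3 by at most $\alpha$, and it affects nothing else. So $a'$ beats every other action by at least $(0.21-\alpha)/32\ge1/160$. Since $u$ is reached with probability at least $1/4$, he plays another action there with probability at most $640\zeta\le0.01$.

*Step 3: the bit of player 1.* For each action $a''$ of player 2, let $X(a'')$ be the value to player 1 of probing block 3 with $\theta_{(u,a,a'')}$, minus the value of probing it with the complementary word. Then $|X(a'')|\le1$, and $X(a')$ is within $0.04$ of $1-2\operatorname{dist}(\gamma,\theta_e)/m$.

Let $\bar X$ be the average of $X$ under the decision rule of player 2 at $u$. By Step 2,
$$\big|\bar X-\big(1-2\operatorname{dist}(\gamma,\theta_e)/m\big)\big|\le0.06 .$$
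Thus $\bar X\ge0.94$ if $\gamma=\theta_e$, and $\bar X\le0.56$ otherwise.

By the transition table, the advantage of $(a,1)$ over $(a,0)$ at $u$ is $\frac\alpha{64}(\bar X-\frac34)$. This is at least $\alpha/400$ in the first case and at most $-\alpha/400$ in the second. The worse bit $b$ therefore has $p_b\le400\zeta/\alpha<1/8$. Together with $p_0+p_1\ge1/4$, this proves the lemma. ∎

**Lemma A.6.** *A model is weakly $\epsilon$-sound on $I$ for at most one of the games $\mathcal G_\theta$.*

*Proof.* Suppose that $\hat{\mathcal G}$ is weakly sound for both $\mathcal G_\theta$ and $\mathcal G_{\theta'}$, and that $\theta_e\ne\theta_e'$ for some $e=(u,a,a')$. Let $Z$ be the set given by Lemma A.1. By (W1), every policy occurring in $Z$ is an $\epsilon$-WPNE of both games.

The set $\{x(\pi):(\lambda,\pi)\in Z\}$ is connected, and its members are valid by Lemma A.3. By (W2) and Lemma A.4, it contains an assignment with a low root and one with a high root.

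Lemma A.2 therefore gives a policy in $Z$ whose blocks store $f(u,a)$, $g(a')$ and $\theta_e$. Applying Lemma A.5 to this policy in $\mathcal G_\theta$ gives $p_1>p_0$. Applying it in $\mathcal G_{\theta'}$ gives $p_1<p_0$, a contradiction. ∎

### A.6 Proof of Theorem 3.2

**Part 1.** For $b\in\{0,1\}$, define $\pi^b$ as follows.

- Players 1 and 2 play bit $b$ at all gates, and no referee challenges.
- Player 1 plays bit 0 at every site.
- At each node of her inspection tree, a referee moves towards a choice of largest value to her.
- All remaining actions are fixed arbitrarily.

The values of the referees' choices depend on neither $\theta$ nor $\Lambda$, so neither does $\pi^b$.

Given $\Lambda$, take $b=1$ if the owner of the root puts weight at least $1/2$ on the first objective, and $b=0$ otherwise. We verify that no one-step gain is positive.

At the root gate, this follows from the choice of $b$. For every other variable $v$, we have $\bar x_v=b$ and $\tau_v\in[1/3,2/3]$. If $N=2$, bit $b$ is optimal by (G1). If $N=6$, the owner $k$ is indifferent, because nobody challenges. A challenge by $R_{k,1-b}$ only forfeits her bonus. A challenge by $R_{k,b}$ forfeits her bonus and also replaces a check payoff of at least $1/3$ by a value of at most $2\beta$. The choices in the inspection trees are optimal by definition.

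For the test section, observe that all latch gates have the same value to player 1, and likewise to player 2. If $N=6$ or $b=0$, this holds because no consultation occurs. If $N=2$ and $b=1$, no threshold is ever paid, so tree gates at equal depth have equal values. Consequently, the only choice in the test section that affects the chooser's value is the bit of player 1 at a site, and bit 0 is optimal.

Hence $\pi^b$ is an NE of $(\mathcal G_\theta)_\Lambda$ for every $\theta$.

**Part 2.** Let $\mathcal G_\circ$ be the game in which the move to block 3 is uniform for both bits, with everything else unchanged. Let $\mathbb P_\theta$ and $\mathbb P_\circ$ be the laws of the learner's transcript and output in $\mathcal G_\theta$ and $\mathcal G_\circ$. Write $\operatorname{kl}$ for the binary relative entropy.

The two games differ only at sites. There, the divergence between their transition distributions is at most
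$$\tfrac1{32}\operatorname{kl}\big(\tfrac{1+\alpha}2,\tfrac12\big)\le\alpha^2/32 .$$
An episode, or a call to a generative model, contains at most one such transition. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_\circ)\le T\alpha^2/32 .$$

Let $\mathcal E_\theta$ be the event that the output is weakly $\epsilon$-sound for $\mathcal G_\theta$ on $I$. These events are disjoint by Lemma A.6. So some $\theta$ has
$$\mathbb P_\circ(\mathcal E_\theta)\le|\Gamma|^{-|E|}\le e^{-m|E|/8},$$
while $\mathbb P_\theta(\mathcal E_\theta)\ge1/2$. Data processing and the inequality $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$ yield
$$T\alpha^2/32\ge m|E|/16-\log2 .$$
Since $m=\Omega(D)$, $|E|=\Omega(HSA)$ and $\alpha=O(\epsilon/H)$, we conclude that $T=\Omega(H^3SAD/\epsilon^2)$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

The proof compares two killed processes, bounds the killing probability by counting visits, and converts that bound into a value error.

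**Concentration.** For $i$ independent draws from a distribution $P$ on $S$ points, the empirical distribution $\hat P$ satisfies [3, Theorem 11.2.1]
$$\Pr[\mathrm{KL}(\hat P\|P)>\xi]\le(i+1)^Se^{-i\xi}.$$
Apply this with $\xi=2SL/i$ to the first $i$ observations at each triple. Apply Hoeffding's inequality with radius $\sqrt{L/i}$ to each reward coordinate. Take a union bound over triples, coordinates and $i\le T$. With probability at least $1-\delta/2$, for all $t\le T+1$ and all triples,
$$(1-\phi_h^t)\,\mathrm{KL}(\hat P_h^{t-1}\|P_h)\le\phi_h^t/4,\qquad
\|\hat{\mathbf r}_{k,h}^{t-1}-\mathbf r_{k,h}\|_\infty\le\sqrt{\phi_h^t}.\tag{6}$$
The first left-hand side is read as zero when $\phi_h^t=1$.

**Killed processes.** Fix $t$ and $\pi$. After the action at step $h$, kill the process with probability $\phi_h^t(s_h,a_h)$. Let $\mathbb Q$ and $\hat{\mathbb Q}$ be the laws of the killed trajectory under $P$ and $\hat P^{t-1}$. Let $\nu_t(\pi)$ and $\hat\nu_t(\pi)$ be the corresponding probabilities of being killed. The policy $\pi^t$ of Algorithm 1 maximizes $\hat\nu_t$.

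By the chain rule and (6),
$$\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)\le\frac14\sum_h\hat{\mathbb Q}(\text{killed at step }h)=\frac{\hat\nu_t(\pi)}4.\tag{7}$$
For any two distributions, $\sum_\omega(\sqrt{p_\omega}-\sqrt{q_\omega})^2\le\mathrm{KL}(p\|q)$. With data processing, (7) gives $(\sqrt{\hat\nu_t}-\sqrt{\nu_t})^2\le\hat\nu_t/4$. Hence
$$\tfrac14\hat\nu_t(\pi)\le\nu_t(\pi)\le\tfrac94\hat\nu_t(\pi).\tag{8}$$
Since $\phi^t$ is nonincreasing in $t$, every $\pi$ and every $t\le T$ satisfy
$$\hat\nu_{T+1}(\pi)\le4\nu_{T+1}(\pi)\le4\nu_t(\pi)\le9\hat\nu_t(\pi)\le9\hat\nu_t(\pi^t)\le36\,\nu_t(\pi^t).\tag{9}$$

**Counting visits.** Let $X_t=1-\prod_h\big(1-\phi_h^t(s_h^t,a_h^t)\big)\in[0,1]$. Its conditional mean given the earlier episodes is $\nu_t(\pi^t)$. Grouping the visits by triple gives
$$\sum_tX_t\le\sum_{t,h}\phi_h^t(s_h^t,a_h^t)\le HSA\big(1+8SL(1+\log T)\big)\le9HS^2AL^2 .$$
Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\nu_i(\pi^i)/2-X_i)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
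$$\sum_t\nu_t(\pi^t)\le2\sum_tX_t+2\log(2/\delta)\le20HS^2AL^2 .$$
Averaging (9) over $t$ now gives, for every $\pi$,
$$\hat\nu:=\hat\nu_{T+1}(\pi)\le\frac{720HS^2AL^2}{T}\le\frac{\epsilon^2}{256H^2}.$$

**Value error.** Fix a player and an objective. Let $Y\in[0,H]$ be the sum of the true mean rewards along a full trajectory. Split its expectation according to whether the trajectory survives killing by $\phi^{T+1}$.

By (7) and Pinsker's inequality, the surviving parts under $P$ and $\hat P^T$ differ by at most $H\sqrt{\hat\nu/8}$. By (8), the other parts differ by at most $\frac94H\hat\nu$.

Along any trajectory, $\phi_h\le1-\prod_{h'}(1-\phi_{h'})$. So by (6) and Jensen's inequality, replacing the true rewards by the empirical ones changes the expectation under $\hat P^T$ by at most $H\sqrt{\hat\nu}$.

The total error is at most $4H\sqrt{\hat\nu}\le\epsilon/4$. A scalarized deviation gain involves two values, so it differs between the two games by at most $\epsilon/2$. This proves the equilibrium claim. ∎

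### B.2 Proof of Proposition 4.2

Let $\eta=\epsilon/(2H^2)$. Draw $q$ samples at every triple. Let $\hat P$ be the empirical kernel mixed with the uniform distribution, which receives weight $\eta/(3H)$. Output $\hat P$ with the true rewards.

The true optimal values $V^*_{\boldsymbol\lambda,h}$ are $H$-Lipschitz in $\boldsymbol\lambda$ for the $\ell_1$ norm. Take an $\eta/(6H)$-net of $\Delta_M$, whose logarithmic size is $O(M\log(H/\eta))$. Apply Hoeffding's inequality with accuracy $\eta/3$ to each optimal value function in the net, at each triple. For $q=\tilde O(MH^2/\eta^2)$, with probability at least $1-\delta$,
$$\big|(\hat P_h-P_h)V^*_{\boldsymbol\lambda,h+1}(s,a)\big|\le\eta\qquad\text{for all }\boldsymbol\lambda,h,s,a .$$
Backward induction then gives $|\hat Q^*_{\boldsymbol\lambda,h}-Q^*_{\boldsymbol\lambda,h}|\le H\eta$ everywhere.

In the model, every policy reaches every state at every step $h\ge2$ with positive probability. Hence a policy that is optimal from $s_1$ is greedy for $\hat Q^*_{\boldsymbol\lambda}$ at all these pairs and at $(1,s_1)$. Each action it uses has true optimality gap at most $2H\eta$. Summing over the steps bounds its loss by $2H^2\eta=\epsilon$.

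The total number of calls is $HSAq=\tilde O(H^7MSA/\epsilon^2)$. ∎
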